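# Reaching the Geometric Capacity of a Multi-Vector Index Can Be Hard Even When the Gold Set Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric capacity of a frozen document index is the best recall that any query embedding achieves on it. Wikum, Mishra, Saberi and Wagner certify the capacity of single-vector indices with a ranking SVM and leave the multi-vector case open. We determine the worst-case cost of reaching perfect capacity in that case.

Suppose that documents have at most $m\ge2$ token vectors, scores are computed by MaxSim, and a given set of $k$ gold documents is perfectly retrievable. Then any $t$ of them can be retrieved with $m^t$ query tokens, found in $m^t\cdot\mathrm{poly}$ time. Both bounds are tight. Unconditionally, there is an index with $O(k^3(m+1)^k)$ documents in dimension $O(km)$ on which retrieving any $t\ge2$ gold documents takes $m^t$ tokens. Under the randomized Strong Exponential Time Hypothesis, the base of the running time cannot be lowered for any fixed $m$.

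With two tokens per document and no limit on query length, it is NP-hard to distinguish capacity $1$ from capacity below $k^{\varepsilon-1}$, for every fixed $\varepsilon\in(0,1)$. The index in this result depends only on the input length. Hence, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, encoders of any given polynomial size can have vanishing recall on tasks with perfect capacity and efficiently computable gold sets, however they are trained. Our lower bounds hold for unit-norm document tokens. They are worst-case and use small margins.

## 1 Introduction

Late-interaction retrievers such as ColBERT (Khattab and Zaharia, 2020) store each document as a set of token vectors. A query encoder produces its own list of tokens, each of which is matched to its best token in the document, and the resulting inner products are added. Suppose that the index is frozen and that some query embedding retrieves exactly the intended documents. An encoder can exploit this only if two further conditions hold:

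- some good embedding is **short** enough for the encoder to output; and
- some good embedding can be **computed efficiently**.

Wikum et al. (2026) call the best recall supported by a frozen index its *geometric capacity*. For a single-vector index with perfect capacity, both conditions are automatic once the gold set is known, because a ranking SVM finds a perfect query vector. They use this to show that standard benchmarks have much unused capacity. They also construct a task that is hard for statistical-query learners, where the difficulty lies in inferring the gold sets. Their certificate does not cover multi-vector indices, and they pose the direct optimization of multi-vector embeddings as future work. We show how far that extension can go.

We first determine the query length. If documents have at most $m$ tokens and capacity is perfect, then $m^t$ query tokens suffice to retrieve any $t$ gold documents, and linear programming finds them. We construct an index on which this number is exactly optimal for all $t\ge2$ at once. For instance, there is a $20$-dimensional index with two tokens per document and six gold documents on which perfect recall takes $64$ query tokens. These results are in Section 3.

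We then determine the running time. Our algorithm tries all $m^t$ ways of matching a query token to the $t$ documents. Under the randomized Strong Exponential Time Hypothesis (SETH), no algorithm has a smaller base. We also prove that, already for $m=2$, it is NP-hard to retrieve $k^\varepsilon$ documents from a perfectly retrievable gold set of size $k$. This gives conditional lower bounds for all efficient learners, and for polynomial-size encoders with unlimited training. These results are in Section 4.

The table gives the worst-case costs when capacity is perfect and the gold set is known.

| | $m=1$ | fixed $m\ge2$ |
|---|---|---|
| Query tokens for $t\ge2$ gold documents | $1$ | exactly $m^t$ |
| Time for $t$ gold documents | polynomial | $m^t\cdot\mathrm{poly}$, optimal base under SETH |
| Recall guaranteed in polynomial time | $1$ | $\Theta((\log k)/k)$ under SETH |

### 1.1 Related work

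**Expressiveness of vector retrieval.** Weller et al. (2026) and Bangachev et al. (2026) study the dimension that single-vector embeddings need to realize many gold sets. Jayaram (2026) and Jayaram et al. (2026) bound the dimension needed to approximate multi-vector scores by inner products, and Agarwal et al. (2026) separate the two models for ranking. These works allow the document representation to be chosen. We hold it fixed and measure the cost on the query side.

**Multiple-instance learning.** A one-token query is a linear multiple-instance classifier (Andrews et al., 2002). Finding a consistent such classifier is NP-hard (Diochnos et al., 2012). That result concerns one token and exact consistency, whereas our lower bounds allow any number of tokens and hold at vanishing recall.

Queries with many tokens correspond to the classifiers of Suehiro et al. (2020), who train them by column generation with a nonconvex subproblem. For two-token documents, this subproblem is closely related to zonotope containment, which is coNP-complete (Kulmburg and Althoff, 2021). Containment compares fixed weighted sums of scores, while recall requires each retrieved document to win separately. Our upper bound is a direct use of column generation and disjunctive programming (see Andrews and Hofmann, 2003). The lower bounds are the main contribution.

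**Hardness techniques.** We group Boolean variables into base-$m$ digits as in Lokshtanov et al. (2011). We amplify a constant gap to $k^{1-\varepsilon}$ with extractors, as in hardness proofs for clique (Zuckerman, 2007).

## 2 Preliminaries

**Multi-vector retrieval.** An index $\mathcal X=(X_1,\dots,X_n)$ is a list of nonempty sets $X_j\subset\mathbb R^d$, each with at most $m$ tokens. Documents may repeat. The index is *normalized* if all its tokens have the same Euclidean norm, so that rescaling makes them unit vectors. For a rational index, $|\mathcal X|$ denotes its bit length.

A query embedding $Q$ is a finite list of arbitrary vectors in $\mathbb R^d$. Its MaxSim score on document $j$ is
$$\mathrm{sc}(Q,j)=\sum_{z\in Q}\max_{x\in X_j}\langle z,x\rangle .$$

**Geometric capacity.** Let $G\subsetneq[n]$ be a gold set of size $k$. We say that $Q$ *retrieves* the $k$ documents of highest score, and denote this set by $\mathrm{Top}_k(Q)$. Ties are broken against gold documents, so the zero query gets no credit for tying all scores. Define
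$$\mathrm{recall}(Q)=\frac{|\mathrm{Top}_k(Q)\cap G|}{k},\qquad c_{\mathrm{geom}}(G;\mathcal X)=\max_Q\ \mathrm{recall}(Q).$$

We say that $Q$ *separates* $T\subseteq G$ if it scores every document of $T$ strictly above every non-gold document. In that case $T\subseteq\mathrm{Top}_k(Q)$. Capacity equals $1$ exactly when some query separates $G$.

**Patterns.** Number the tokens of each document. The *pattern* of a query token $z$ on $T$ is the tuple $a\in[m]^T$ in which $a_i$ is the first token of $X_i$ maximizing the inner product with $z$. We write $x_+=\max\{x,0\}$.

**Complexity assumptions.** SETH (Impagliazzo and Paturi, 2001) always means the randomized version: for every $\delta>0$ there is a $w$ such that $w$-SAT on $N$ variables has no bounded-error algorithm running in time $O(2^{(1-\delta)N})$.

## 3 Beyond Single-Vector Capacity

This section extends the single-vector certificate to late interaction and shows that the queries it produces cannot be shortened in general.

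### 3.1 Capacity certificates via linear programming

Once the pattern of a query token is fixed, its contribution to the scores of $T$ is linear. Its contribution to every other score is convex. This suggests using one token per pattern.

**Theorem 3.1.** *Given a rational index, a gold set $G$, and $T\subseteq G$ of size $t\ge1$, one can decide in time $m^t|\mathcal X|^{O(1)}$ whether some query separates $T$. If so, one can find such a query with at most $\min\{m^t,n+1\}$ tokens in the same time.*

The proof is in Appendix B.1. Taking $T=G$ gives an exact test for perfect capacity. For $m=1$, it solves the feasibility problem of the hard-margin ranking SVM. If capacity is perfect then every $T$ can be separated, so for fixed $m$ polynomial time suffices to retrieve $\Omega(\log k)$ gold documents.

### 3.2 Guard documents

Our constructions use two kinds of documents. Gold sets consist of *candidates*. *Guards* are never gold and appear in $k$ copies, so a retrieved gold document must outscore all of them.

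Let $\alpha_{i,a}\in\mathbb Z^D$, for $i\in[\nu]$ and $a\in[m]$, be vectors of equal norm. Let $\mathcal H\subset\mathbb Z^D$ be finite and nonempty. Define
$$f_i(Q)=\sum_{z\in Q}\max_{a\in[m]}\langle\alpha_{i,a},z\rangle,\qquad \theta(Q)=\max_{h\in\mathcal H}\sum_{z\in Q}\langle h,z\rangle_+\ \ge0 .$$
For tokens of higher dimension, these expressions use the first $D$ coordinates. The following lemma turns such data into a normalized index.

**Lemma 3.2.** *For $2\le k\le\nu$, there is a normalized integer index in dimension $D+\lceil\log_2\nu\rceil+4$, with $\nu$ candidates and $k\nu(\nu-1)|\mathcal H|$ guards. Each guard has at most two tokens. Token $a$ of candidate $i$ is $\alpha_{i,a}$ followed by coordinates independent of $a$. Moreover:*

1. *A query supported on the first $D$ coordinates gives score $f_i(Q)$ to candidate $i$ and score at most $\theta(Q)$ to each guard.*
2. *For every gold set $G$ of $k$ candidates, every query $Q$, and every $T\subseteq G\cap\mathrm{Top}_k(Q)$ with $|T|\ge2$,*
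$$\sum_{i\in T}f_i(Q)>|T|\,\theta(Q).\tag{1}$$

*The index can be built in time polynomial in $\nu,m,D,|\mathcal H|$ and the largest absolute entry of the data.*

The proof is in Appendix B.2.

### 3.3 Query length

**Theorem 3.3.** *For all $m,k\ge2$ there is a normalized index with at most $k+k^3(m+1)^k$ documents in dimension $O(km)$, and a gold set of size $k$ with capacity $1$, such that every query retrieving $t\ge2$ gold documents has at least $m^t$ tokens.*

The guards will prevent any one pattern from carrying more than its uniform share of the score. A successful query must then use every pattern.

*Proof.* Take $\nu=k$ and $D=km+1$, with basis vectors $e_0$ and $e_{i,a}$. All candidates are gold. Put $K=km^k$ and $\alpha_{i,a}=(K+1)e_{i,a}$. For every $T\subseteq[k]$ and $a\in[m]^T$, include in $\mathcal H$ the vector
$$h_{T,a}=Km^{|T|}\Big(\sum_{i\in T}e_{i,a_i}-(|T|-1)e_0\Big).$$
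There are $(m+1)^k$ such vectors, and the empty set gives $Ke_0$. Apply Lemma 3.2.

For perfect recall, use the $m^k$ tokens $z_w=e_0+\sum_ie_{i,w_i}$ with $w\in[m]^k$. The inner product $\langle h_{T,a},z_w\rangle$ equals $Km^{|T|}$ if $w$ agrees with $a$ on $T$, and is nonpositive otherwise. Hence $\theta=Km^k$, while every gold score is $(K+1)m^k$.

Now suppose that $Q$ has $L<m^t$ tokens and retrieves a set $T$ of $t\ge2$ gold documents. A token $z$ with pattern $a$ on $T$ satisfies
$$\sum_{i\in T}\max_{a'}z_{i,a'}=(t-1)z_0+\frac{\langle h_{T,a},z\rangle}{Km^t}.$$
Sum this over $Q$ and write $\theta=\theta(Q)$. The first terms total at most $(t-1)\theta/K$. Each pattern that occurs contributes at most $\theta/(Km^t)$ to the second terms, and at most $m^t-1$ patterns occur. Therefore
$$\sum_{i\in T}f_i(Q)\le\Big(1+\frac1K\Big)(t-m^{-t})\,\theta\le t\theta,$$
because $t/K\le m^{-t}$. This contradicts (1). ∎

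Together with Theorem 3.1, this gives the whole tradeoff on this index. For every $L\ge m$, the best query with at most $L$ tokens retrieves exactly $\min\{k,\lfloor\log_mL\rfloor\}$ gold documents. The example in the introduction is the case $m=2$, $k=6$, which has $131{,}226$ documents.

## 4 Computational Barriers for Late Interaction

Theorem 3.3 concerns an index on which perfect queries are long. We now construct indices on which they are short but hard to find.

The main obstacle is that an algorithm may choose which gold documents to retrieve. If each document encoded one fixed variable of a formula, the algorithm could choose documents that cover only an easy part of the formula. We therefore give each document many roles, in orthogonal blocks of coordinates. A query with one token per block collects a contribution from every role, although the document has only $m$ tokens. Guards force the query to spread its weight over all blocks. It then suffices that every large set of gold documents encodes the hard problem in *one* block.

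### 4.1 Retrieval construction

**Formula.** Fix a CNF formula $\psi$ and divide its variables into $B$ groups. For each group, fix a map from a common finite alphabet $\Sigma$ onto the assignments of that group. A pair $(g,u)\in[B]\times\Sigma$ *satisfies* a clause if the assignment encoded by $u$ makes one of the clause's literals in group $g$ true.

**Layouts.** We use $S$ layouts. Layout $s$ gives each candidate $i$ a group $g(s,i)$ and $m$ *options* $F(s,i,1),\dots,F(s,i,m)\subseteq\Sigma$. All options in all layouts have the same size. Candidate $i$ *accepts* $u^*\in\Sigma^B$ if, in every layout $s$, one of its options contains $u^*_{g(s,i)}$.

**Document corpus.** Block $s$ has basis vectors $e_s$ and $e_{s,g,u}$, so $D=S(1+B|\Sigma|)$. Its *constraint vectors* are
$$-e_{s,g,u},\qquad \sum_{u\in\Sigma}e_{s,g,u}-e_s,\qquad e_s-\sum_{(g,u)\text{ satisfies }C}e_{s,g,u},$$
with one vector for each pair $(g,u)$, each group $g$, and each clause $C$, respectively. They describe a linear relaxation of $\psi$.

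Let $J$ be the number of constraint vectors over all blocks, and put $K=2Sk$. Define
$$\alpha_{i,a}=(K+1)\sum_{s=1}^S\ \sum_{u\in F(s,i,a)}e_{s,g(s,i),u}.$$
These vectors have equal norms. Let $\mathcal H$ contain $KSe_s$ for each $s$, and $K^2kJc$ for each constraint vector $c$. Our index is the one given by Lemma 3.2.

### 4.2 Perfect geometric realizability

**Lemma 4.1.** *Suppose that $u^*$ encodes a satisfying assignment of $\psi$ and that the gold set consists of exactly the candidates accepting $u^*$. Then a query with $S$ tokens of equal norm has recall $1$.*

*Proof.* Use the tokens $e_s+\sum_ge_{s,g,u^*_g}$ for $s\in[S]$. Their inner products with all constraint vectors are nonpositive, so $\theta=KS$. Each gold candidate scores $(K+1)S$. Every other candidate scores at most $(K+1)(S-1)$. ∎

### 4.3 Hardness

Our main theorem shows that the enumeration in Theorem 3.1 is optimal.

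**Theorem 4.2.** *Assume SETH and fix $m\ge2$. The following hold for normalized indices with at most $m$ tokens per document.*

1. *For every $\varepsilon\in(0,1)$ and integer $C\ge1$, no bounded-error algorithm running in time $m^{(1-\varepsilon)t}|\mathcal X|^{O(1)}$ distinguishes capacity $1$ from capacity below $t/k$ on gold sets of size $k=t^C$.*
2. *For every function $F(k)=\omega(\log k)$, no bounded-error polynomial-time algorithm finds a query retrieving $\min\{k,F(k)\}$ gold documents whenever capacity is $1$.*

Recall can be evaluated efficiently, so part 1 also applies to finding a query that retrieves $t$ gold documents. With $C=1$, it applies to testing for perfect capacity.

A second choice of layouts makes the index independent of the formula. We regard each string $q\in\{0,1\}^N$ as a user query and interpret it as a 3CNF formula. Malformed strings count as unsatisfiable.

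**Theorem 4.3.** *Fix $\varepsilon\in(0,1)$. For all large $N$, one can construct in deterministic polynomial time an integer $k=N^{\Theta(1)}$ and a normalized index $\mathcal X_N$, of dimension at most $k^\varepsilon$ and with at most two tokens per document. Each $q\in\{0,1\}^N$ has a polynomial-time computable gold set $G(q)$ of size $k$, such that:*

1. *If $q$ is satisfiable, a query with $O(\log k)$ unit tokens has recall $1$.*
2. *If $q$ is unsatisfiable, every query, of any length, has recall below $k^{\varepsilon-1}$.*

*In particular, distinguishing capacity $1$ from capacity below $k^{\varepsilon-1}$ is NP-hard.*

Wikum et al. distinguish two possible barriers: a succinct encoder may not exist, or it may exist and be hard to learn. Under standard assumptions, both occur on $\mathcal X_N$. Here an encoder is a Boolean circuit mapping $q$ to a list of rational tokens.

**Corollary 4.4.** *Consider the indices and gold sets of Theorem 4.3.*

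1. *Suppose $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every constant $C$ and infinitely many $N$, there is a distribution on queries of capacity $1$ under which every encoder of size $N^C$ has expected recall below $2k^{\varepsilon-1}$.*
2. *Suppose $\mathrm{NP}\ne\mathrm{RP}$. No polynomial-time learner, given the index and labeled samples, attains recall $k^{\varepsilon-1}$ with probability at least $1/2$ on every task supported on one satisfiable query. Each such task has a constant encoder with perfect recall.*

Both theorems follow from one soundness statement. For a layout $s$, a set $T$ of candidates, and a pattern $a\in[m]^T$, define
$$U_g=\bigcap_{i\in T:\ g(s,i)=g}F(s,i,a_i),$$
with $U_g=\Sigma$ if no member of $T$ is assigned to $g$. Layout $s$ *refutes* $a$ if some $U_g$ is empty, or if some clause is satisfied by no pair $(g,u)$ with $u\in U_g$.

**Lemma 4.5.** *Let $T\subseteq G$ with $|T|\ge2$. If a single layout refutes every pattern on $T$, then no query retrieves all of $T$.*

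We derive the theorems first and prove the lemma at the end of the section.

**Random linear layouts.** To obtain the exact base $m$, almost every retrieved document must convey a new base-$m$ digit of an assignment. Random linear measurements achieve this.

**Lemma 4.6.** *Fix $m\ge2$ and $\eta\in(0,1]$. For large $N$, put*
$$b=\lceil12\eta^{-2}\ln N\rceil,\quad \Sigma=\mathbb Z_m^b,\quad B=\Big\lceil\frac{N}{\lfloor b\log_2m\rfloor}\Big\rceil,\quad t=\lceil(1+2\eta)bB\rceil .$$
*For any $\nu=k\ge t$, one can sample $S=t\lceil\log_2k\rceil+3$ layouts in time polynomial in $k$ and $N$, in each of which every candidate's options partition $\Sigma$. With probability at least $7/8$, every $T$ of size $t$ has a layout in which $|U_g|\le1$ for all patterns and all groups.*

The proof is in Appendix B.3.

*Proof of Theorem 4.2.* Let $\psi$ be a $w$-CNF formula on $N$ variables, with repeated clauses removed. Divide its variables into $B$ groups of size at most $\lfloor b\log_2m\rfloor$. Use the layouts of Lemma 4.6 and make all candidates gold. Since $|\Sigma|=N^{O(1)}$, the construction takes time $k^{O(1)}\mathrm{poly}(N)$, where the exponent of $k$ does not depend on $w$.

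Every candidate accepts every assignment. If $\psi$ is satisfiable, Lemma 4.1 therefore gives capacity $1$.

Suppose that $\psi$ is unsatisfiable and that the event in Lemma 4.6 holds. Given $T$ of size $t$, take the layout that the lemma provides. For an unrefuted pattern, every $U_g$ would be a singleton, and these singletons would encode a satisfying assignment. So every pattern is refuted. By Lemma 4.5, capacity is below $t/k$.

For part 1, take $k=t^C$ and $\eta=\varepsilon/6$. We have $bB=(1+o(1))N/\log_2m$, so $m^t\le2^{(1+3\eta)N}$ for large $N$. The proposed algorithm would decide $w$-SAT in time $2^{(1-\varepsilon/2)N}\mathrm{poly}(N)$ for every $w$, with error at most $1/3+1/8<1/2$. This contradicts SETH.

For part 2, take $\eta=1$ and $k=\lceil2^{\delta N}\rceil$ for a constant $\delta\in(0,1)$. Since $t=O(N)$, we have $\min\{k,F(k)\}\ge t$ for large $N$. Run the proposed algorithm and accept if its output retrieves at least $t$ gold documents. This decides $w$-SAT with bounded error in time $k^c\,\mathrm{poly}(N)$, where $c\ge1$ is independent of $\delta$ and $w$. Choosing $\delta=1/(2c)$ contradicts SETH. ∎

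**Explicit layouts.** For Theorem 4.3 we use two published results.

- *PCPs of proximity* (Ben-Sasson et al., 2006; Dinur, 2007). For every $\delta_1>0$ there are $c>0$ and a polynomial-time algorithm that converts a Boolean circuit into a 3CNF formula on the circuit's inputs and auxiliary variables. Every accepted input extends to a satisfying assignment. If an input has relative Hamming distance at least $\delta_1$ from all accepted inputs, every extension violates more than a $c$ fraction of the clauses.
- *Strong extractors of linear degree* (Zuckerman, 2007). For all constants $\varepsilon,\gamma\in(0,1)$ and large $\ell$, there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^\ell\times[S]\to\{0,1\}^{\lfloor\varepsilon\ell/2\rfloor}$ with $S=O(\ell)$ and the following property. If $i$ is uniform on a set of size at least $2^{\varepsilon\ell}$, the total variation distance of $\mathrm{Ext}(i,s)$ from uniform is at most $\gamma$ on average over $s$.

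*Proof of Theorem 4.3.* Fix an efficiently constructible linear code $\mathrm{Enc}:\{0,1\}^N\to\{0,1\}^{N'}$ with $N'=O(N)$ and constant relative distance $\delta_0>0$ (Justesen, 1972). Consider the circuit that accepts $(y,w)\in\{0,1\}^{N'+N}$ when $y=\mathrm{Enc}(q)$ for some formula $q$ satisfied by $w$.

Apply the PCP of proximity with $\delta_1=\delta_0/4$, and put $\delta=\min\{c,\delta_0/2\}$. We obtain a formula $\psi$, depending only on $N$, with $M$ clauses of three literal occurrences each. It has two properties:

- If $q$ is satisfiable, then $\psi$ has a satisfying assignment with $y=\mathrm{Enc}(q)$.
- If $q$ is unsatisfiable, every assignment whose $y$-part differs from $\mathrm{Enc}(q)$ in at most $\delta N'$ positions violates more than $\delta M$ clauses.

For the second property, such a $y$ differs from every other codeword in at least $\delta_0N'/2$ positions, and $N'+N\le2N'$.

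Discard variables outside $y$ that occur in no clause. Let each remaining variable form its own group, with $\Sigma=\{0,1\}$.

A *test* is one of the $N'$ positions of $y$ or one of the $3M$ literal occurrences. Let $r=\lceil\log_2\max\{N',3M\}\rceil$. Map strings of length $r+1$ to tests: the first bit chooses the type, and the other bits are reduced modulo the number of tests of that type. Under a uniform string, each position has probability at least $1/(4N')$ and each occurrence has probability at least $1/(12M)$.

Put $\ell=\lceil4(r+1)/\varepsilon\rceil$ and $k=2^\ell$. Take the extractor with $\gamma=\delta/12$ and truncate its output to $r+1$ bits. Thus $\mathrm{Ext}(i,s)$ specifies a test.

A candidate is a pair $(i,\beta)$, where $i\in\{0,1\}^\ell$ and $\beta$ contains a bit $\beta_s$ for every $s$ at which $\mathrm{Ext}(i,s)$ is a position. Its role in layout $s$ is as follows.

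- If the test is an occurrence, its group is the variable occurring there, and its options are $\{0\}$ and $\{1\}$.
- If the test is position $j$, its group is $y_j$, and both options are $\{\beta_s\}$.

There are at most $k2^S=\mathrm{poly}(N)$ candidates. The dimension is $O(r2^r)$, which is at most $2^{4r}\le k^\varepsilon$ for large $N$.

Let $G(q)$ contain, for each $i$, the unique candidate whose bits agree with $\mathrm{Enc}(q)$ at the tested positions. These are exactly the candidates that accept an assignment with $y=\mathrm{Enc}(q)$. Part 1 follows from Lemma 4.1.

For part 2, let $q$ be unsatisfiable and let $T\subseteq G(q)$ have size at least $k^\varepsilon$. Its members have distinct first components. By the extractor property, there is a layout $s$ in which the tests missed by $T$ have total probability at most $\delta/12$. In this layout, $T$ misses at most $\delta N'$ positions and at most $\delta M$ occurrences.

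Consider any pattern for which all $U_g$ are nonempty, and choose a value from each $U_g$. This assignment agrees with $\mathrm{Enc}(q)$ at every covered position, so it violates more than $\delta M$ clauses. Some violated clause therefore has all three occurrences covered. The sets $U_g$ of its variables are singletons, and none of their values satisfies it. Hence $s$ refutes every pattern, and Lemma 4.5 shows that no query retrieves $T$. ∎

*Proof of Corollary 4.4.* Say that an encoder *covers* $q$ if it attains recall at least $k^{\varepsilon-1}$ on $q$. This can be checked in polynomial time, and it certifies that $q$ is satisfiable.

Suppose part 1 fails for some $C$. Then, for all large $N$, every distribution on satisfiable queries has an encoder of size $N^C$ with expected recall at least $2k^{\varepsilon-1}$. Since recall is at most $1$, this encoder covers mass at least $k^{\varepsilon-1}\ge1/k$.

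Apply this repeatedly to the uniform distribution on the satisfiable queries not yet covered. Since $2^N(1-1/k)^{kN}<1$, at most $kN$ encoders cover them all. Testing these encoders gives polynomial-size circuits for 3SAT.

For part 2, given $q$, run the learner on copies of $(q,G(q))$ and accept if its output covers $q$. This is an RP algorithm for 3SAT. ∎

**Soundness.** It remains to prove Lemma 4.5. We bound the contribution of each token in each block. The refuting block loses a fixed amount, and the other blocks cannot make up the loss.

*Proof of Lemma 4.5.* Let $t=|T|$ and let $Q$ be any query. For a token $z$ with pattern $a$ on $T$, put
$$A_s(z)=\sum_{i\in T}\ \sum_{u\in F(s,i,a_i)}z_{s,g(s,i),u},\qquad V_s(z)=\sum_{c}\langle c,z\rangle_+,$$
where $c$ ranges over the constraint vectors of block $s$. Then
$$\sum_{i\in T}f_i(Q)=(K+1)\sum_{z\in Q}\sum_sA_s(z).$$
We claim that
$$A_s(z)\le\begin{cases}t\,z_s+tV_s(z)&\text{always,}\\ (t-1)z_s+tV_s(z)&\text{if $s$ refutes $a$.}\end{cases}\tag{2}$$

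Let $t_g$ count the members of $T$ assigned to group $g$ in layout $s$. Let $r_{g,u}$ count those among them with $u\notin F(s,i,a_i)$. Thus $r_{g,u}\ge1$ exactly when $u\notin U_g$. Since $\sum_gt_g=t$,
$$A_s(z)-tz_s=\sum_gt_g\Big(\sum_uz_{s,g,u}-z_s\Big)+\sum_{g,u}r_{g,u}\,(-z_{s,g,u}).\tag{3}$$
The right side is a combination of the values $\langle c,z\rangle$ with coefficients in $[0,t]$. It is therefore at most $tV_s(z)$, which proves the first case.

For the second case, we show that the coefficients remain in $[0,t]$ after adding $z_s$ to (3). If some $U_g$ is empty, use
$$z_s=-\Big(\sum_uz_{s,g,u}-z_s\Big)-\sum_u(-z_{s,g,u}).$$
This lowers $t_g$ and every $r_{g,u}$ of that group by one, and all of them were at least one. Otherwise, some clause $C$ is satisfied only by pairs with $u\notin U_g$. Then use
$$z_s=\Big(z_s-\sum_{(g,u)\text{ satisfies }C}z_{s,g,u}\Big)-\sum_{(g,u)\text{ satisfies }C}(-z_{s,g,u}).$$
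This gives the constraint of $C$ coefficient one and lowers only coefficients that were at least one. So (2) holds.

Write $\theta=\theta(Q)$. By the definition of $\mathcal H$,
$$\sum_{z\in Q}z_s\le\frac{\theta}{KS}\quad\text{for each }s,\qquad \sum_{z\in Q}\sum_sV_s(z)\le\frac{\theta}{K^2k}.$$
Sum (2) over all tokens and blocks, using the second case in the layout that refutes every pattern. As $t\le k$ and $K=2Sk$, we obtain
$$\begin{aligned}\sum_{i\in T}f_i(Q)&\le(K+1)\Big(\frac{tS-1}{KS}+\frac1{K^2}\Big)\theta=\Big(1+\frac1K\Big)\Big(t-\frac1S+\frac1K\Big)\theta\\&\le\Big(t-\frac1S+\frac{t+1}{K}\Big)\theta\le t\theta .\end{aligned}$$
By (1), $Q$ does not retrieve all of $T$. ∎

## 5 Conclusion

The ranking-SVM test for perfect capacity extends to multi-vector indices, at a cost of a factor $m$ per gold document in both query length and time. In the worst case, the factor in length is necessary, and under SETH so is the factor in time. Exact certification is thus polynomial for gold sets of constant size, such as the pairs in the LIMIT benchmark of Weller et al. For large gold sets, two tokens per document already make it NP-hard to realize even a $k^{\varepsilon-1}$ fraction of perfect capacity.

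## A Limitations

**Lower bounds.** Our indices are designed for the proofs and contain repeated documents. We do not claim that trained indices behave like them. The index in Theorem 3.3 has exponentially many documents in $k$, which the bound of $n+1$ tokens in Theorem 3.1 shows to be necessary.

We guarantee only margins that are inverse-polynomial in the index size. Theorem 3.3 cannot hold with a constant margin as $k$ grows. If a query of unit tokens has average-score margin $\gamma$ on a unit-norm index, then by Hoeffding's inequality some sample of $O(\gamma^{-2}\log n)$ of its tokens still separates the gold set.

**Upper bound.** Theorem 3.1 uses the ellipsoid method and is not intended as a practical solver. It tests for perfect capacity but does not compute smaller capacities exactly. Its query tokens may have unequal norms. These can be equalized if there is a spare coordinate on which all document tokens vanish.

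## B Omitted Proofs

### B.1 Capacity certificates

*Proof of Theorem 3.1.* Replace all query tokens having a given pattern on $T$ by their sum. Scores of documents in $T$ are unchanged, because the summands share a maximizer. No other score increases, because a maximum of linear functions is subadditive. Thus every separating query can be reduced to at most $m^t$ tokens.

For the algorithm, let $x_{i,a}$ denote token $a$ of document $i$, repeating tokens if there are fewer than $m$. Let $I=T\cup([n]\setminus G)$, and let $R$ be an integer bounding the $\ell_1$ norms of all document tokens. For $a\in[m]^T$, let $P_a$ be the set of $v\in[-R,R]^I$ for which some $z\in[-1,1]^d$ satisfies
$$v_i\le\langle z,x_{i,a_i}\rangle\quad(i\in T),\qquad v_j\ge\langle z,x\rangle\quad(j\notin G,\ x\in X_j).$$
Put $P=\mathrm{conv}\bigcup_aP_a$, which contains $0$.

We claim that $T$ can be separated exactly when some $v\in P$ has $v_i>v_j$ for all $i\in T$ and $j\notin G$. Given a separating query, scale it so that its tokens lie in $[-1,1]^d$. The score vector of each token lies in the $P_a$ of its pattern, and the average of these vectors is the required $v$. Conversely, write $v=\sum_r\lambda_rv^r$ as a convex combination of points of the sets $P_a$, with witnesses $z^r$. The query $(\lambda_rz^r)_r$ scores at least $v_i$ on each $i\in T$ and at most $v_j$ on each $j\notin G$.

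We use two results on rational polytopes with a known polynomial bound on the bit length of their vertices (Grötschel et al., 1988, Chapter 6). First, exact linear optimization and exact separation are equivalent under oracle-polynomial-time reductions. Second, either oracle allows a rational point of the polytope to be written as a convex combination of affinely independent vertices in oracle-polynomial time.

Each vertex of $P$ is the projection of a vertex of one of the displayed systems, so it has polynomial bit length. We can optimize over $P$ by solving $m^t$ linear programs. This yields a separation oracle for $P$, and hence for
$$\{(v,\gamma):v\in P,\ 0\le\gamma\le1,\ v_i-v_j\ge\gamma\text{ for all }i\in T,\ j\notin G\}.$$
Maximize $\gamma$ over this polytope. The optimum is positive exactly when $T$ can be separated.

In that case, decompose the optimal $v$ into at most $n+1$ vertices of $P$. Each lies in some $P_a$, and another $m^t$ linear programs find its witness. This gives a separating query with at most $n+1$ tokens, which we merge by pattern. The total time is $m^t|\mathcal X|^{O(1)}$. ∎

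### B.2 Guard documents

*Proof of Lemma 3.2.* Put $\ell=\lceil\log_2\nu\rceil$ and choose distinct $v_1,\dots,v_\nu\in\{-1,1\}^\ell$. Let $W$ be the least positive integer with $W\ge\|h\|$ for all $h\in\mathcal H$. Candidate $i$ has the tokens
$$(\alpha_{i,a},\ 2Wv_i,\ 0)\in\mathbb Z^D\times\mathbb Z^\ell\times\mathbb Z^4,\qquad a\in[m].$$
They have a common squared norm $\rho\ge4W^2\ell$.

For every pair $i<j$, every $h\in\mathcal H$, and each sign $\sigma\in\{-1,1\}$, add $k$ copies of the guard with tokens
$$(h,\ W(v_i+v_j),\ \sigma p)\qquad\text{and}\qquad(0,\ W(v_i+v_j),\ \sigma p').$$
Here $p,p'\in\mathbb Z^4$ are independent of $\sigma$ and make both squared norms equal to $\rho$. They exist by Lagrange's four-square theorem, since
$$\|h\|^2+W^2\|v_i+v_j\|^2\le W^2+4W^2(\ell-1)<\rho .$$
Exhaustive search finds them within the stated time. Part 1 is immediate.

For part 2, let $y$ be the sum of the middle blocks of the query tokens. Candidate $i$ has score $f_i(Q)+2W\langle y,v_i\rangle$. By convexity of the maximum, the average score of the two signed guards for $(i,j,h)$ is at least
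$$\sum_{z\in Q}\langle h,z\rangle_++W\langle y,v_i+v_j\rangle .$$

A retrieved gold document strictly outscores every guard, since otherwise $k$ copies of that guard would precede it. For distinct $i,j\in T$, the average of their two scores therefore exceeds the displayed quantity. The terms involving $y$ cancel. Maximizing over $h$ gives
$$\tfrac12\big(f_i(Q)+f_j(Q)\big)>\theta(Q).$$
Averaging over the pairs in $T$ proves (1). ∎

### B.3 Random linear layouts

*Proof of Lemma 4.6.* Call $v\in\mathbb Z_m^b$ *primitive* if it is nonzero modulo every prime dividing $m$. The map $u\mapsto\langle v,u\rangle$ is then onto $\mathbb Z_m$, with fibers of equal size. Independently for each layout and candidate, choose a uniform group and a uniform primitive vector. The candidate's options are the $m$ fibers of its map.

Fix $T$ of size $t$, one layout, and one group $g$. Every $U_g$ is empty or a coset of the common kernel of the maps that $T$ assigns to $g$. It suffices to show that this kernel is trivial.

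The number $t_g$ of these maps is binomial with mean at least $(1+2\eta)b$. The Chernoff bound gives
$$\Pr[t_g<(1+\eta)b]\le e^{-\eta^2b/6}.$$

A nontrivial kernel contains an element of some prime order $p\mid m$. Such an element has the form $(m/p)u$ with $0\ne u\in\mathbb F_p^b$. By the Chinese remainder theorem, a uniform primitive vector reduces modulo $p$ to a uniform nonzero vector. It therefore annihilates this element with probability at most $1/p$. Conditioned on $t_g\ge(1+\eta)b$, the kernel is nontrivial with probability at most
$$\sum_{p\mid m}p^b\,p^{-(1+\eta)b}\le m2^{-\eta b}.$$

Since $B\le N$, the layout fails for $T$ with probability at most $N(e^{-\eta^2b/6}+m2^{-\eta b})$, which is at most $1/2$ for large $N$. The layouts are independent, so the probability that all of them fail for some $T$ is at most $k^t2^{-S}\le1/8$. ∎
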